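Claude

*Autonomous unpublished manuscript*

UDC 519.856

# A dual method for equilibria in mixed traffic models: strongly polynomial for affine costs, doubly logarithmic in the accuracy for BPR costs

**Abstract**

In a mixed traffic model some arcs have a hard capacity and the others have a cost function of BPR type. Gasnikov, Gasnikova and Nesterov solve this model to accuracy $\varepsilon_0$ with $O(M^2R^2/\varepsilon_0^2)$ all-or-nothing loadings, where $M$ measures the flows and $R$ the delays. We prove two bounds for feasible instances with $m$ arcs and any number of origins and destinations. For affine costs and rational data, an exact equilibrium is found in strongly polynomial time. For BPR costs with powers between $1$ and $1/\mu$, a duality gap $\varepsilon_0$ is reached with $\mathrm{poly}(m,1/\mu)\ln\ln(16+MR/\varepsilon_0)$ loadings and exact real operations, powers included. Demands and capacities are met exactly, and no Slater or nondegeneracy condition is needed. Unlike the earlier bound, ours depend on $m$, through polynomials of high degree.

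## 1. Introduction

The mixed model combines the arcs of the Beckmann model [2], whose travel time grows with the flow, and those of the stable dynamics model [3], on which a queue forms at capacity. Its equilibria solve a pair of dual convex problems. A subgradient of the nonsmooth part of the dual comes from one *loading*, which sends all demand along shortest routes.

Theorems 1 and 2 of [1] bound the number of loadings of mirror descent by $O(M^2R^2/\varepsilon_0^2)$. In general the radius in those bounds depends on the iterates, and the second theorem lets flows exceed capacities. Universal gradient methods have the same worst-case order [4, 5], and [5] restores feasibility by means of a strictly feasible flow. Entropy smoothing [4] gives the order $1/\varepsilon_0$, as does the method of [6] for linear multicommodity problems. Cutting-plane methods solve the dual with $O(m\ln(mMR/\varepsilon_0))$ loadings [7]. For BPR costs we know of no global bound, free of regularity constants, that is sublogarithmic in $1/\varepsilon_0$.

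For affine costs an exact solution can be found in time polynomial in the bit length of the data [8]. Operation counts independent of the data are known when all arcs are of stable dynamics type (Tardos [9]) and when there is a single origin (Végh [10]). The quadratic programming algorithm of [11] depends on the bit length of the slopes. The method of [12] depends on the largest subdeterminant, which can be exponential for several commodities.

We obtain two results for feasible mixed models with arbitrarily many origins. To our knowledge both are new.

- For affine costs and rational data, the equilibrium problem is strongly polynomial (Theorem 1).
- For BPR costs with powers in $[1,1/\mu]$, every equilibrium condition can be met exactly, except for a relative error $\varepsilon$ in the delay on each nonlinear arc. This takes $\mathrm{poly}(m,1/\mu)\ln\ln(4/\varepsilon)$ operations of real arithmetic with powers (Theorem 2).

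Several ideas are borrowed. Finding the relevant scale and then fixing one combinatorial feature is the scheme of [9, 10]. Identifying a face by Diophantine approximation is due to Frank and Tardos [13]. Lemmas 1 and 2 adapt the proximity arguments of [12, 14] to shortest-route functions. Replacing costs by tangents is the Josephy–Newton method [15]. Our contribution is to carry out this scheme on the dual problem through loadings, to find the scale for arbitrary slopes, and to make the Newton iteration converge globally at a rate independent of the data.

Section 2 states the problem and the tools we cite. Section 3 describes the dual method and the recovery of flows, and proves Theorem 1. Section 4 treats BPR costs. Section 5 discusses extensions and limitations.

## 2. The equilibrium problem in the mixed model

Let $\Gamma=(V,E)$ be a directed graph with $m\ge2$ arcs and no isolated vertices. Each origin–destination pair $w\in W$ has a demand $d_w>0$ and a nonempty set $P_w$ of routes (simple paths). Route $p$ has incidence vector $\delta_p\in\{0,1\}^E$. Put
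$$X=\Big\{x\ge0:\ \sum_{p\in P_w}x_p=d_w,\ w\in W\Big\},\qquad f=\sum_px_p\delta_p .$$

Every arc has a free-flow time $\bar t_e\ge0$. An arc $e\in E'$ has a capacity $\bar f_e$, and $\sigma_e(f_e)=\bar t_ef_e$. An arc $e\in B=E\setminus E'$ has
$$\tau_e(f_e)=\bar t_e+\big((f_e-\beta_e)_+/k_e\big)^{1/\mu_e},\qquad \sigma_e(f_e)=\int_0^{f_e}\tau_e(z)\,dz,$$
with $k_e>0$, $\beta_e\ge0$ and $0<\mu\le\mu_e\le1$. The arcs of $J=\{e\in B:\mu_e<1\}$ are called *nonlinear*, and for them we require $\beta_e=0$. The BPR function $\bar t_e(1+\gamma(f_e/\bar f_e)^{1/\mu_e})$ has $\beta_e=0$ and $k_e=\bar f_e(\gamma\bar t_e)^{-\mu_e}$. Positive thresholds $\beta_e$ arise in Section 4.

We assume that the primal problem
$$\Psi(f)=\sum_e\sigma_e(f_e)\to\min,\qquad x\in X,\quad f_e\le\bar f_e\ \ (e\in E') \tag{1}$$
is feasible. Put $c_e(t_e)=\bar f_e$ on $E'$ and $c_e(t_e)=\beta_e+k_e(t_e-\bar t_e)^{\mu_e}$ on $B$, and let $h_e(t_e)=\int_{\bar t_e}^{t_e}c_e$. For $e\notin J$ these formulas are used on the whole real line. The dual problem is [1]
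$$\Upsilon(t)=F(t)+\sum_eh_e(t_e)\to\min_{t\ge\bar t},\qquad F(t)=-\sum_wd_w\min_{p\in P_w}\langle\delta_p,t\rangle. \tag{2}$$

The constraints of (1) are linear and $\Psi$ is differentiable. Hence (2) has a solution $t^*$, and the optimal values satisfy $\Upsilon_*=-\Psi_*$. A pair $x\in X$, $t\ge\bar t$ solves (1) and (2) exactly when it is an *equilibrium*:
$$x_p>0\ \Rightarrow\ p\text{ is a shortest route for }t, \tag{3}$$
$$f_e\le c_e(t_e),\ \text{ with equality if }t_e>\bar t_e\qquad(e\in E). \tag{4}$$
On $B$, condition (4) says that $t_e=\tau_e(f_e)$. There $h_e$ is strictly convex, so the *equilibrium delays* $y^*=(t_e^*-\bar t_e)_{e\in B}$ are unique.

A loading at $t\ge0$ runs Dijkstra's algorithm from each origin. An *operation* is an exact arithmetic operation or comparison. If $J\ne\emptyset$, taking a real power also counts as one operation. Norms and distances without a subscript refer to the maximum norm. Put
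$$\kappa=m^m,\qquad Q=2^{m^2}(8m)^m,\qquad\theta=\frac1{4mQ},$$
so that $64m\kappa\theta\le1$. We use three known results.

**Fact A** ([16, Ch. 6]; see [17] for this formulation). Let a convex function on a box in $[-G,G]^m$ with integer endpoints be given by an oracle for values and subgradients. Suppose that its minimizers form a polytope, each vertex of which is rational with a common denominator at most $\kappa$. Then an exact minimizer can be found deterministically with $\mathrm{poly}(m,\ln G)$ oracle calls and operations, whatever the size of the oracle's answers. The queries and the output have $\mathrm{poly}(m,\ln G)$ bits.

**Fact B** [18]. For $u\in[-1,1]^m$ one can find, in $\mathrm{poly}(m)$ operations, an integer $1\le q\le Q$ and $v\in\mathbb Z^m$ with $\|qu-v\|\le1/(4m)$. (Round $u$ by bisection to accuracy $1/(8mQ)$, then apply [18] with tolerance $1/(8m)$.)

**Fact C** ([9]; see [19] for real data). A linear program with matrix entries in $\{0,\pm1\}$ can be solved in a number of operations polynomial in its dimensions, for any objective and right-hand side. For rational data the algorithm is strongly polynomial.

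## 3. The dual method and the exact equilibrium for affine costs

The method replaces $\Upsilon$ by successively simpler functions with the same minimum value. Each is specified by a vector $\omega\in\mathbb Z_+^E$ and a set $I$ with $J\subseteq I\subseteq E$. Let $P_w^\omega$ consist of the routes in $P_w$ that are shortest for $\omega$. We call them *surviving* routes. Put
$$F_\omega(t)=-\sum_wd_w\min_{p\in P_w^\omega}\langle\delta_p,t\rangle,\qquad l_e=\begin{cases}\bar t_e,&e\in I,\\0,&e\notin I,\ \omega_e=0,\\-\infty,&\text{otherwise.}\end{cases}$$
Let $\Phi(t)=F_\omega(t)+\sum_eh_e(t_e)$ for $t\ge l$, and $\Phi(t)=+\infty$ elsewhere. Initially $\omega=0$ and $I=E$, which gives problem (2).

Suppose that $z_e\ge0$ whenever $\omega_e=0$. A loading at the nonnegative vector $(1+\|z\|_1)\omega+z$ selects surviving routes that are shortest for $z$. It therefore gives the value and a subgradient of $F_\omega$ at $z$.

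Let $L$ be the span of the differences $\delta_p-\delta_{p'}$, where $p,p'\in P_w^\omega$ and $w\in W$, and of the unit vectors of the arcs with $\omega_e=0$. Let $\Pi$ be the orthogonal projector onto $L$, and put
$$\rho(t)=\max\Big\{\|\Pi t\|,\ \max_{e\in I}|t_e-\bar t_e|\Big\},\qquad L_0=\{z:\ \Pi z=0,\ z_e=0\ (e\in I)\}.$$
A maximum over the empty set is $0$. Since $(\Pi t)_e=t_e$ when $\omega_e=0$, we have
$$|t_e-l_e|\le\rho(t)\ \text{ if }l_e>-\infty,\qquad|\rho(t)-\rho(t')|\le m\|t-t'\|. \tag{5}$$

One phase of the method has four steps.

**Step 1 (anchor).** Compute $\Pi$. Find a minimizer $t'$ of $\|\Pi t\|_2^2+\sum_{e\in I}(t_e-\bar t_e)^2$. Then find a minimizer $a$ of $\Phi$ on the affine space $\max\{t',l\}+L_0$, the maximum being taken coordinatewise.

**Step 2 (scale).** Put $\hat c_e=0$ on $J$ and $\hat c_e=c_e(a_e)$ elsewhere. Let
$$\varphi(z)=F_\omega(z)+\langle\hat c,z\rangle,\qquad K=\{z:\ z_e\ge0\text{ if }l_e>-\infty\}.$$
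Start from $Z=\emptyset$. While $Z\ne B$, compute
$$\lambda=-\min\{\varphi(z):\ z\in K,\ \|z\|\le1,\ z_e=0\ (e\in Z)\}, \tag{6}$$
choose the arc $e\in B\setminus Z$ with the least value $(\lambda/(mk_e))^{1/\mu_e}$, record this value as $s_e$, and add $e$ to $Z$. Finally put $s=\max\{\rho(a),\max_{e\in B}s_e\}$. If $s=0$, stop and return $t=a$.

**Step 3 (grid).** Put
$$C=(m\kappa)^{1+\lceil1/\mu\rceil}+1,\qquad G_0=8m^6\kappa^2/\theta,\qquad o=a-\Pi a,\qquad\eta=s/G_0 .$$
Let $Y$ be the largest box with integer endpoints on which $\|z\|\le CG_0$ and $o+\eta z\ge l$. Let $\bar h_e$ interpolate $z_e\mapsto h_e(o_e+\eta z_e)$ linearly between integers. Find a minimizer $z$ of $\eta F_\omega(z)+\sum_e\bar h_e(z_e)$ on $Y$, and put $t=o+\eta z$.

**Step 4 (reduction).** Use the first rule that applies.

- (a) If $\rho(t)=t_e-\bar t_e$ for some $e\in J$, stop and return $t$.
- (b) If $\rho(t)=t_e-\bar t_e$ for some $e\in I\setminus J$, delete this arc from $I$.
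- (c) Otherwise apply Fact B to $u=\Pi t/\rho(t)$, and replace $\omega$ by $(1+\|v\|_1)\omega+v$.

**Recovery of the equilibrium.** Once $t_e^*$ is known for $e\in B$, we solve two linear programs.

The first minimizes $\langle\bar t,f\rangle$ over multicommodity flows that meet the demands and satisfy $f_e\le c_e(t_e^*)$ for all $e$. It has one variable per origin and arc. We decompose its solution into routes and discard cycles.

The second maximizes $\sum_{(i,j)\in W}d_{ij}\pi_{ij}-\sum_{e\in E'}\bar f_et_e$. Its constraints are $t\ge\bar t$, $t_e=t_e^*$ on $B$, and, for every origin $i$, $\pi_{ii}=0$ and $\pi_{ij'}-\pi_{ij}\le t_e$ for every arc $e=(j,j')$.

**Theorem 1.** *Let problem (1) be feasible, let $J=\emptyset$, and let the data be rational. Then the method with $\mu=1$, followed by the recovery, finds an exact equilibrium. In particular,*
$$\Psi(f)+\Upsilon(t)=0,\qquad f_e\le\bar f_e\quad(e\in E').$$
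*The number of loadings and operations is bounded by a polynomial in $m$ alone. All numbers that occur have bit length polynomial in that of the input.*

The proof rests on three lemmas, which also cover the case $J\ne\emptyset$. Let $\mathcal A=\{-1,0,1\}^E$. Call $u$ and $v$ *compatible* if $\langle b,u\rangle\langle b,v\rangle\ge0$ for all $b\in\mathcal A$. In particular, their coordinates never have opposite signs. Call a nonzero integer vector $g$ *short* if $\|g\|\le\kappa$.

In Lemmas 1 and 2, $\Phi$ may be any function $F_\omega(t)+\sum_e\phi_e(t_e)$ with closed convex $\phi_e:\mathbb R\to\mathbb R\cup\{+\infty\}$.

**Lemma 1.** *Every vector is a sum $\sum_i\alpha_ig_i$ of at most $m$ terms with $\alpha_i>0$ and $g_i$ short, such that any two nonnegative combinations of the $g_i$ are compatible. For compatible $u,v$ and any $t$,*
$$\Phi(t+u)+\Phi(t+v)\le\Phi(t)+\Phi(t+u+v). \tag{7}$$

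**Proof.** A vector $z_0$ lies in the pointed cone
$$\{z:\ \langle b,z\rangle\ge0\text{ for all }b\in\mathcal A\text{ with }\langle b,z_0\rangle\ge0\},$$
any two elements of which are compatible. An extreme ray of this cone is determined by $m-1$ independent equations $\langle b,z\rangle=0$. It is thus spanned by a vector of signed minors, which is short by Hadamard's inequality. Carathéodory's theorem gives the decomposition.

Inequality (7) holds for each $\phi_e$ by convexity, since $u_ev_e\ge0$. Now fix $w$. Let $p$ and $p'$ be shortest surviving routes at $t+u$ and $t+v$, let $\ell$ be the sum of their lengths there, and put $b=\delta_p-\delta_{p'}$. Then
$$\langle\delta_{p'},t\rangle+\langle\delta_p,t+u+v\rangle=\ell+\langle b,v\rangle,\qquad\langle\delta_p,t\rangle+\langle\delta_{p'},t+u+v\rangle=\ell-\langle b,u\rangle.$$
By compatibility, one of these two numbers is at most $\ell$. This proves (7) for the term of $F_\omega$ that belongs to $w$. □

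**Lemma 2.** *Let $\Phi$ have a nonempty set $\mathcal T$ of minimizers, and let $\Phi(t)<\infty$ and $r\ge0$. Each of the following conditions implies $\operatorname{dist}(t,\mathcal T)\le m\kappa r$.*

*(a) For every short $g$, the function $\alpha\mapsto\Phi(t+\alpha g)$ is nondecreasing on $[r,\infty)$.*

*(b) There are $f$ and $\xi$ with $-f\in\partial F_\omega(t)$, $f_e\in\partial\phi_e(\xi_e)$ for all $e$, and $\|\xi-t\|\le r$.*

**Proof.** (a) Let $t^*\in\mathcal T$ be nearest to $t$ in the $\ell_1$ norm, and write $t^*-t=\sum_i\alpha_ig_i$ as in Lemma 1. Suppose that $\alpha_1>r$, and put $u=(\alpha_1-r)g_1$. By (7),
$$\Phi(t+\alpha_1g_1)+\Phi(t^*-u)\le\Phi(t+rg_1)+\Phi(t^*).$$
The right side is finite, because $t+rg_1$ lies coordinatewise between $t$ and $t^*$. The hypothesis now gives $t^*-u\in\mathcal T$. This point is nearer to $t$, a contradiction. Hence all $\alpha_i\le r$.

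(b) Write $\Phi$ as the sum of $F_\omega+\langle f,\cdot\rangle$ and the functions $\phi_e(t_e)-f_et_e$. The first is minimized at $t$, and the others at $\xi_e$. Since $g_e=0$ or $|g_e|\ge1$, each is nondecreasing along $t+\alpha g$ for $\alpha\ge r$. Apply (a). □

**Lemma 3.** *For every feasible model, the method stops after at most $2m+1$ phases and $\mathrm{poly}(m,1/\mu)$ loadings and operations. The delays $y=(t_e-\bar t_e)_{e\in B}$ of the returned point are nonnegative on $J$, and*
$$\|y-y^*\|\le\theta\max_{e\in J}y_e. \tag{8}$$

**Proof.** We show by induction that $\Phi\le\Upsilon$ on $\{t\ge\bar t\}$ and $\min\Phi=\Upsilon_*$. The set $\mathcal T$ of minimizers of $\Phi$ then contains the solutions of (2). By strict convexity, all its points have the delays $y^*$ on $B$.

*Implementation.* To compute $L$, start from the span $L'$ of the unit vectors with $\omega_e=0$. For each vector $z$ of a basis of $(L')^\perp$, evaluate $F_\omega$ at $z$ and $-z$. If $F_\omega(z)+F_\omega(-z)=0$, then $z\perp L$. Otherwise the difference of the two loadings lies in $L\setminus L'$, and we add it to $L'$ and repeat. This takes $O(m^2)$ loadings.

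Along $L_0$, the function $F_\omega$ is affine and all coordinates with finite $l_e$ are constant. So $\Phi$ is a convex quadratic on the affine space of Step 1, and it is bounded below. Step 1 therefore reduces to linear systems.

The box $Y$ has nonempty interior, since $l\le a\le o+s\mathbf 1$. Its endpoints are found by bisection. If $\omega_e=0$, then $o_e=0\le l_e$, so $z_e\ge0$ on $Y$, as on $K$. Thus loadings supply the oracles in Steps 2 and 3.

The functions minimized in those steps are affine on the cells cut out by the hyperplanes $\langle b,z\rangle=0$, $b\in\mathcal A$, and $z_e\in\mathbb Z$. Each vertex of a set of minimizers therefore solves a nonsingular $\{0,\pm1\}$ system with integer right-hand side. Its denominator is at most $\kappa$, so Fact A applies.

*Step 1.* Put $D=\operatorname{dist}(a,\mathcal T)$. We claim that
$$D+\rho(a)\le4m^4\kappa\,\rho(t^*)\qquad\text{for every }t^*\in\mathcal T. \tag{9}$$
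The least-squares property gives $\rho(t')\le\sqrt{2m}\,\rho(t^*)\le m\rho(t^*)$. Since $\rho$ is constant along $L_0$, (5) gives
$$\rho(a)\le(m+1)\rho(t')\le2m^2\rho(t^*).$$

Write $t^*-a=\sum_i\alpha_ig_i=u+v$ as in Lemma 1, where $v$ collects the terms with $g_i\in L_0$. We have $\Phi(a+v)\ge\Phi(a)$, so (7) shows that $a+u\in\mathcal T$.

If $g_i\notin L_0$, then $|\langle b,g_i\rangle|\ge1$ for some $b\in\mathcal A$ that is a generator of $L$ or the unit vector of an arc of $I$. By compatibility,
$$\alpha_i\le|\langle b,t^*-a\rangle|\le m\big(\rho(t^*)+\rho(a)\big)\le3m^3\rho(t^*).$$
Hence $D\le\|u\|\le3m^4\kappa\rho(t^*)$, and (9) follows.

*Step 2.* We claim that
$$s\le D+\rho(a),\qquad D\le(C-1)s. \tag{10}$$
Take $t^*\in\mathcal T$ at distance $D$ from $a$, and let $z$ attain the minimum in (6). The direction $z$ is feasible at $t^*$ and $F_\omega$ is sublinear. Therefore
$$0\le F_\omega(z)+\sum_ec_e(t_e^*)z_e\le-\lambda+\sum_{e\in B\setminus Z}k_e\big(D+\rho(a)\big)^{\mu_e}.$$
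Some term of the last sum is at least $\lambda/m$. So every recorded value is at most $D+\rho(a)$, which proves the first inequality.

For the second we check condition (a) of Lemma 2 at $a$, with $r=(m\kappa)^{1/\mu}s\ge m\rho(a)$. Let $g$ be short and $\alpha>r$. If $g\notin K$, then $\Phi(a+\alpha g)=+\infty$ by (5).

Let $g\in K$. At $a$, the lengths of two surviving routes of one pair differ by at most $m\rho(a)$. Among surviving routes, those shortest at $a+\alpha g$ are therefore shortest for $g$. Consequently
$$\frac{d}{d\alpha}\Phi(a+\alpha g)=F_\omega(g)+\sum_eg_ec_e(a_e+\alpha g_e)\ge\varphi(g)+\sum_{e\in B,\ g_e\ne0}k_e\alpha^{\mu_e}.$$
If $g$ vanishes on $B$, this derivative is constant, and it is nonnegative because $\Phi$ is bounded below. Otherwise let $e$ be the first arc of the support of $g$ to enter $Z$. At that moment $g/\kappa$ was feasible in (6), so
$$\varphi(g)\ge-\kappa\lambda=-m\kappa k_es_e^{\mu_e}\ge-k_er^{\mu_e}.$$
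The derivative is again nonnegative, and (10) follows.

If $s=0$, then $a\in\mathcal T$ and its delays on $J$ vanish, so (8) holds.

*Step 3.* Let $s>0$. By (10), the box of radius $Cs$ about $o$ meets $\mathcal T$. Let $\phi_e$ be $h_e$ restricted to this box and to $t_e\ge l_e$. The minimizers of $F_\omega+\sum_e\phi_e$ then lie in $\mathcal T$.

Since $o\perp L$, we have $F_\omega(o+\eta z)=F_\omega(o)+\eta F_\omega(z)$. Optimality of $z$ gives $f$ such that $-f\in\partial F_\omega(t)$ and $\eta f_e$ is a subgradient at $z_e$ of $\bar h_e$ restricted to its interval. The slopes of $\bar h_e/\eta$ are averages of the continuous monotone function $c_e$ over cells of length $\eta$. Rounding moved the endpoints for $t_e$ by less than $\eta$. Hence $f_e\in\partial\phi_e(\xi_e)$ for some $\xi_e$ within $\eta$ of $t_e$.

Lemma 2(b) gives $t^*\in\mathcal T$ with $\|t-t^*\|\le m\kappa\eta=\theta s/(8m^5\kappa)$. By (9) and (10), $\rho(t^*)\ge s/(4m^4\kappa)$. Using (5), we obtain
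$$\rho(t)\ge\frac{s}{8m^4\kappa}>0,\qquad\|t-t^*\|\le\frac{\theta\rho(t)}m. \tag{11}$$

*Step 4.* In case (a), (11) gives (8). In case (b), it gives $t_e^*>\bar t_e$, so the relaxed bound is inactive at $t^*$.

In case (c) we have $\|u\|=1$, and (11) yields
$$\Big\|\frac{q\,\Pi t^*}{\rho(t)}-v\Big\|\le Q\theta+\frac1{4m}=\frac1{2m}.$$
So for $b\in\mathcal A\cap L$, a nonzero integer $\langle b,v\rangle$ has the same sign as $\langle b,t^*\rangle$.

Apply this to the unit vectors with $\omega_e=0$. It shows that $v_e\ge0$, so the new $\omega$ is nonnegative. It also shows that $v_e>0$ implies $t_e^*>0$. Next apply it to differences of routes. The new surviving routes are those old ones that are shortest for $v$, so every discarded route is strictly longer at $t^*$ than some retained one.

The new subspace lies in $L\cap v^\perp$. It is strictly smaller than $L$, because $u\in L$ and $\langle v,u\rangle\ge q\|u\|_2^2-1/4>0$.

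In both (b) and (c), the new function is at most $\Phi$ and coincides with $\Phi$ near $t^*$. By convexity it has the same minimum, which completes the induction. Each such phase decreases $\dim L+|I|$, whose initial value is $2m$. □

**Proof of Theorem 1.** Since $J=\emptyset$, Lemma 3 gives $y^*$ exactly.

Let $f^*$ solve (1). It is feasible for the first linear program. The function $\sigma_e(z)-\bar t_ez$ is nondecreasing, and by (4) it has the same value at $f_e^*$ and at $c_e(t_e^*)$. Hence the recovered flow satisfies $\Psi(f)\le\Psi(f^*)$.

The second program is (2) with the coordinates in $B$ fixed at their optimal values, and with distances expressed by potentials. Both programs have $\{0,\pm1\}$ matrices with $O(m^2)$ rows and columns, so Fact C applies. This justification of the recovery is valid for any $J$.

Only $\omega$ and $I$ pass from one phase to the next. The vector $\omega$ is updated at most $m$ times, with $\|v\|\le Q+1$, so it has $\mathrm{poly}(m)$ bits. Within a phase, every number comes from the input, $\omega$ and $I$ by a bounded composition of polynomial-time procedures. This bounds the bit lengths. □

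**Remark 1.** Theorem 1 extends to nonnegative, nondecreasing, piecewise affine costs, with a count polynomial in the total number of pieces. Replace each piece by a parallel branch that has its cost and whose capacity is the length of the piece. The last piece gets capacity $\sum_wd_w$. Cheaper branches fill first, so (1) is unchanged.

## 4. Equilibrium for BPR costs in a doubly logarithmic number of steps

Fix $0<\varepsilon\le1/2$ and put $\varepsilon'=4^{-m}\varepsilon$. The method works in rounds. Each round has a *base model*, initially the given one. Within a round, $J$ and $y^*$ refer to the base model.

A round maintains a set $A\subseteq J$, an estimate $y$ of $y^*$, and an error bound $\Delta$. It starts with $A=\emptyset$ and $\Delta_0=0$. When $A\ne\emptyset$, put
$$\chi=\min_{e\in A}y_e,\qquad\Delta_0=m\kappa\Delta^2/\chi .$$
The *tangent model* is the base model with $c_e$, for $e\in A$, replaced by
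$$\tilde c_e(\bar t_e+z)=k_ey_e^{\mu_e}\big(1-\mu_e+\mu_ez/y_e\big).$$
It is a feasible model of the form of Section 2, with nonlinear arcs $J\setminus A$. One iteration is as follows.

1. If $A\ne\emptyset$ and $\Delta\le\varepsilon'\chi$, make the tangent model the base model and start a new round.
2. Otherwise apply the method of Section 3 to the tangent model. Let $y^+$ be the returned delays, and put $\nu=\max_{e\in J\setminus A}y_e^+$.
3. If $A=\emptyset$ and $\nu=0$, then $y^+=y^*$ by (8). Recover an exact equilibrium of the base model and output it.
4. If $\theta\nu\le\Delta_0$, put $\Delta^+=2\Delta_0$. Otherwise put $\Delta^+=2\theta\nu$ and add to $A$ an arc attaining $\nu$. Continue with $y^+$ and $\Delta^+$.

**Theorem 2.** *Let problem (1) be feasible, with $\mu\le\mu_e\le1$ on $B$, and let $0<\varepsilon\le1/2$. After*
$$\mathrm{poly}(m,1/\mu)\cdot\ln\ln(4/\varepsilon)$$
*loadings and exact real operations, powers included, the method outputs $x\in X$ and $t\ge\bar t$ with the following properties. Condition (3) holds exactly. Condition (4) holds exactly on every arc that is not nonlinear, in particular on $E'$. On every nonlinear arc,*
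$$t_e\le\tau_e(f_e)\le t_e+\varepsilon(t_e-\bar t_e). \tag{12}$$

**Proof.** We use the elementary inequalities
$$u-u^2\le\ln(1+u)\le\frac{(1+u)^{\mu_e}-1}{\mu_e}\le u\qquad(|u|\le1/2). \tag{13}$$

*One round.* We show that, whenever $A\ne\emptyset$,
$$\|y-y^*\|\le\Delta,\qquad0<\Delta\le8\theta\chi,\qquad y_e^*\le2y_{e'}^*\quad(e\in J\setminus A,\ e'\in A). \tag{14}$$
These relations imply $\Delta_0\le\Delta/8$.

Take an equilibrium of the base model, with flows $f^*$ and times $t^*$. For $e\in A$ put $u=y_e^*/y_e-1$, so that $|u|\le8\theta$. Then $f_e^*=\tilde c_e(\bar t_e+z)$ for
$$z=y_e\Big(1+\frac{(1+u)^{\mu_e}-1}{\mu_e}\Big)>0 .$$
By (13), $|z-y_e^*|\le y_eu^2\le\Delta^2/\chi$. Apply Lemma 2(b) to the dual of the tangent model at $t^*$. The equilibrium delays $\tilde y^*$ of that model satisfy
$$\|\tilde y^*-y^*\|\le\Delta_0. \tag{15}$$
This is trivially true for $A=\emptyset$ as well. With (8) it gives $\|y^+-y^*\|\le\Delta_0+\theta\nu\le\Delta^+$.

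Suppose that an arc $e'$ is added. Then $y_{e'}^*\ge(1-2\theta)\nu$, while $y_e^*\le(1+2\theta)\nu$ on $J\setminus A$. So the last relation in (14) is preserved. Every earlier arc $e''\in A$ has
$$y_{e''}^+\ge y_{e'}^*/2-2\theta\nu\ge\nu/4 .$$
Hence $\Delta^+\le8\theta\chi^+$.

Suppose that no arc is added. Then $\Delta^+\le\Delta$ and $\chi^+\ge\chi-2\Delta\ge\chi/2$. The number $r=4m\kappa\Delta/\chi$ is at most $1/2$ by (14), and it satisfies
$$r^+\le r^2 .$$

This proves (14). It also shows that, within $\lceil\log_2\log_2(1/\varepsilon')\rceil$ iterations after an arc is added, another arc is added or the round ends. Each arc is added at most once during the whole computation. Thus Section 3 is called $O(m\ln\ln(1/\varepsilon'))$ times, which gives the stated count.

*Successive rounds.* There are at most $m$ changes of base model. Let $\chi_i$ be the value of $\chi$ at the $i$-th change. By (15), that change moves the equilibrium delays by at most $\Delta_0\le\varepsilon'\chi_i$.

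By (14), the arcs that remain nonlinear then have equilibrium delays at most $2(\chi_i+\Delta)+\Delta_0\le3\chi_i$. Applying (14) in the next round gives $\chi_{i+1}\le4\chi_i$.

Consider an arc replaced at the $i$-th change by its tangent at $y_e\ge\chi_i$. Its output delay satisfies
$$|t_e-\bar t_e-y_e|\le\varepsilon'\chi_i+\sum_{j\ge i}\varepsilon'\chi_j\le4^m\varepsilon'\chi_i\le\varepsilon y_e .$$
Write $t_e-\bar t_e=y_e(1+u)$, with $|u|\le\varepsilon$. This delay is positive, so $f_e=\tilde c_e(t_e)$. For the original cost function we get
$$\tau_e(f_e)-\bar t_e=y_e(1+\mu_eu)^{1/\mu_e}\in\big[\,y_e(1+u),\ y_e\exp(u)\,\big].$$
By (13), $\exp(u)\le(1+u)\exp(u^2)\le(1+u)(1+\varepsilon)$. This proves (12) on replaced arcs.

No other arc and no demand was changed. The remaining assertions hold because the output is an exact equilibrium of the last base model. □

**Corollary 1.** *Let $M$ be the Euclidean norm of a loading at $\bar t$, and let $R=\|t^*-\bar t\|_2/\sqrt2$ for a solution $t^*$ of (2). Under the assumptions of Theorem 2, its output is feasible for (1) and (2), and*
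$$0\le\Psi(f)+\Upsilon(t)\le4\varepsilon^2\big(\Upsilon(\bar t)-\Upsilon_*\big)\le6\varepsilon^2MR. \tag{16}$$
*A gap $\varepsilon_0$ can be reached, without knowing $R$, in $\mathrm{poly}(m,1/\mu)\ln\ln(16+MR/\varepsilon_0)$ loadings and operations.*

**Proof.** By (3), the gap equals
$$\mathcal G=\sum_e\big[\sigma_e(f_e)+h_e(t_e)-t_ef_e\big].$$
Only nonlinear arcs contribute. For such an arc put $c=c_e(t_e)$ and $z=t_e-\bar t_e$. By (12), $c\le f_e\le(1+\mu_e\varepsilon)c$. Its contribution is
$$\int_c^{f_e}(\tau_e(\xi)-t_e)\,d\xi\le\mu_e\varepsilon^2cz\le2\varepsilon^2\big(\sigma_e(f_e)-\bar t_ef_e\big),$$
because $\sigma_e(c)-\bar t_ec=\mu_ecz/(1+\mu_e)$. Summing over arcs gives
$$\mathcal G\le2\varepsilon^2\big(\Psi(f)-\langle\bar t,f\rangle\big)\le2\varepsilon^2\big(\mathcal G+\Upsilon(\bar t)-\Upsilon_*\big).$$
Since $2\varepsilon^2\le1/2$, the middle inequality of (16) follows. The last follows from
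$$\Upsilon(\bar t)-\Upsilon_*\le F(\bar t)-F(t^*)\le\sqrt2MR .$$

Finally, run the method with $\log_2\log_2(1/\varepsilon)=1,2,4,\dots$ until the computed gap is at most $\varepsilon_0$. The cost bounds of these runs sum geometrically. □

## 5. Concluding remarks

**Remark 2.** Corollary 1 gives the two-sided inequalities (5) and (6) of [1] for flows that meet all demands and capacities. It involves no radius that depends on the iterates. It does not conflict with the lower bounds for general convex functions [20], because the kinks of $F$ lie on a known finite family of hyperplanes.

**Remark 3.** The gain is in the dependence on accuracy and data, and it is paid for in the dependence on $m$. Some dependence on $m$ is unavoidable for an exact answer formed by averaging loadings, since $m$ identical parallel arcs with increasing costs require $m$ of them. Our polynomial is much larger than this. For large networks and moderate accuracy, the methods of [1, 4, 5] remain cheaper. We report no experiments.

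**Remark 4.** Theorem 2 counts exact real operations. Unlike Theorem 1, it does not bound the bit length of the numbers.

**Remark 5.** Lemma 3 uses the network only through loadings and the fact that $\delta_p\in\{0,1\}^E$. It therefore holds for any nonatomic congestion game with these resource costs and a best-response oracle. Theorem 2 also covers polynomial costs with nonnegative coefficients, by placing one arc per monomial in series.

**Remark 6.** Removing separability from Theorem 1 would give a strongly polynomial algorithm for linear programming. Indeed, an arbitrary convex quadratic potential on parallel arcs expresses the minimum-norm point problem, to which linear programming reduces in strongly polynomial time [21].
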